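# Testing experts at no risk to the principal

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker without a prior hires a forecaster who may or may not know the process that generates the states. Olszewski and Pęski (2011) show that she can approach her first-best payoff, at a small risk, when the parties are patient. We remove the risk and find the optimal rate of convergence.

Suppose that utilities are bounded, that the parties are risk neutral and share a discount factor $\delta<1$, and that the expert can be rehired and can be fined a bounded amount per period. Then one menu of contracts, the same for all $\delta$, has two properties. The decision maker's cumulative payoff never falls below her default payoff, whatever the states and forecasts. Against every informed expert, she comes within $O(\sqrt{1-\delta})$ of the first best. This order cannot be improved, even by menus that are tailored to $\delta$ and tolerate a risk of the same order. The lower bound assumes that forecasts are costly and potentially useful, that default actions are rationalizable, and that utilities do not depend on past states.

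## 1. Introduction

For a wide class of empirical tests, a forecaster who knows nothing can pass whenever a forecaster who knows the true process can. (See Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008).) Olszewski and Pęski (2011), henceforth OP, observe that a decision maker who needs forecasts for a particular decision problem does not have to tell the two apart. She wants to collect the surplus if the expert is informed, and to avoid harm if he is not. Call her largest possible shortfall from the default payoff her *risk*, and her largest expected shortfall from the first best her *loss*. OP show that both can be made smaller than any $\varepsilon>0$ if payoffs are not discounted. The same holds if the discount factor $\delta$ is close to 1 and a dismissed expert can be hired again.

Their theorem for discounted payoffs leaves three questions open. First, its risk is positive: an uninformed expert can make the decision maker worse off than she would be alone. Second, its menu depends on $\delta$. Third, it does not say how patient the parties must be. The parameters chosen in its proof give an $\varepsilon$ of order $[(1-\delta)\log\frac1{1-\delta}]^{1/3}$, and OP's impossibility result for fixed $\delta$ provides no rate.

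We answer all three questions in OP's model, with bounded utilities and risk-neutral parties who share a discount factor. Our main result, Proposition 2, gives one menu under which the decision maker's cumulative payoff is at least her default payoff at every date and on every path. Its loss is $O(\sqrt{1-\delta})$ for all $\delta<1$ simultaneously. The menu allows the expert to be rehired, and it may fine him a bounded amount per period. Neither feature can be dropped in general.

The difficulty is one of incentives. To remove the risk, the expert must cover the decision maker's early deficits. To leave her the surplus, he must receive almost none of the later gains. This makes him cautious, and an expert who knows the whole process may neglect good opportunities in order to hedge against unlikely events. Our contracts put him on probation until he has built a reserve for the decision maker, and they reward him for building it early. We show that the surplus he then wastes is of the same order as the reserve.

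We also describe what the decision maker gains by tolerating a risk $\alpha$. Under a nondegeneracy assumption on the decision problem, and for small $\alpha$ and $1-\delta$, her smallest loss lies between two expressions of the form
$$\text{const}\cdot\sqrt{1-\delta}\,\exp\left(-\text{const}\cdot\frac{\alpha^2}{1-\delta}\right).$$
Thus the best $\varepsilon$ in OP's theorem is of order exactly $\sqrt{1-\delta}$, and zero risk costs only a constant factor. We do not determine the best constants. Related work is discussed in Section 5.1.

## 2. Model

The model is that of OP. In each period $t=1,2,\ldots$, a decision maker (she) takes an action $a_t$ from a compact metric space $A$. She then observes a state $s_t$ from a measurable space $S$. The state is drawn from a distribution $p_t$, which may depend arbitrarily on past states. She knows nothing about $p=(p_t)$. An informed expert (he) knows $p$. We make no assumption about the behavior of an uninformed expert. All strategies and selections are measurable.

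**Contracts**

A contract specifies, as a function of the history, whether the expert works in period $t$ ($e_t=1$) or rests ($e_t=0$). If he works, he delivers a forecast $f_t$, which is a distribution on $S$, and he receives a wage $w_t$ after the state is observed. If he rests, he earns $\overline w\ge0$ elsewhere. The decision maker offers a menu of contracts, which always includes the default contract $e_t\equiv0$. A contract is *irreversible* if an expert who rests once never works again. Unless we say otherwise, contracts may be reversible.

A *plan* is a contract from the menu together with a rule for choosing forecasts. Under a plan, every variable is a function of the states.

We describe our menus as *schemes*. A scheme specifies the wages and the choices open to the expert at each history, and the corresponding menu has one contract for each rule of making these choices. In all our schemes the expert may rest whenever he wishes, so they allow free exit in OP's sense.

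**Action choice**

The decision maker's utility $u_t(a,s)$ is continuous in $a$ and measurable in $s$, and it may also depend on past states. When she receives a forecast $f_t$, she is committed to an action that maximizes $E^{f_t}u_t(a,\cdot)$. Otherwise she takes a default action, whose utility is normalized to 0 in every state. The default action is undominated: every action either has negative utility in some state or has zero utility in all states.

**Payoffs**

The following assumption is maintained throughout.

**Assumption 1.** There is an $\overline u>0$ such that $|u_t|\le\overline u$ for all $t$. Payoffs are measured in units in which $\overline u+\overline w=1$.

Define the *surplus* and the *net wage* in period $t$ by
$$x_t=e_t[u_t(a_t,s_t)-\overline w]\in[-1,1],\qquad v_t=e_t(w_t-\overline w).$$
The decision maker receives $x_t-v_t$, and the expert receives $\overline w+v_t$. For $\delta<1$, write $h=1-\delta$ and
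$$Z=h\sum_{t\ge1}\delta^{t-1}x_t,\qquad V=h\sum_{t\ge1}\delta^{t-1}v_t,\qquad U=Z-V.$$
We consider only contracts for which the second series converges. For $\delta=1$, the variables $Z$, $V$ and $U$ are the limits inferior of the averages of $x_t$, $v_t$ and $x_t-v_t$. An informed expert maximizes $E^pV$.

## 3. Problem

The first-best payoff $U^*(p)$ is the supremum of $E^pZ$ over all ways of working and forecasting. Equivalently, it is the supremum of $E^pU$ subject only to $E^pV\ge0$. If contracts must be irreversible, the supremum is restricted accordingly.

For reversible contracts and $\delta<1$,
$$U^*(p)=h\sum_{t\ge1}\delta^{t-1}E^p\mu_t,\qquad\text{where }\ \mu_t=\Big(\max_aE^{p_t}u_t(a,\cdot)-\overline w\Big)^+.$$
This payoff is attained by the *efficient choice*: work and forecast truthfully if $\mu_t>0$, and rest otherwise. The *waste* of a plan in period $t$ is $i_t=\mu_t-E^{p_t}x_t\in[0,2]$. Thus
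$$U^*(p)-E^pU=h\sum_{t\ge1}\delta^{t-1}E^p[i_t+v_t].\tag{3.1}$$

A plan is *$\lambda$ incentive compatible* for $p$ if no plan yields a value of $E^pV$ higher by more than $\lambda$. A menu has *loss at most $\beta$* if there is a $\lambda>0$ such that, for every $p$, every $\lambda$ incentive compatible plan satisfies $E^pU\ge U^*(p)-\beta$. It is *$\alpha$-safe* if $U\ge-\alpha$ for all plans and all sequences of states. OP call a menu *$\varepsilon$ first best* if it is $\varepsilon$-safe and has loss at most $\varepsilon$.

We will ask for more than safety. A menu is *solvent* if, for all plans and all sequences of states,
$$\sum_{t=1}^T(x_t-v_t)\ge0\qquad\text{for every }T.$$
If all partial sums of a sequence are at least $-b$, where $b\ge0$, then summation by parts shows that its sum with weights $\delta^{t-1}$ is also at least $-b$. Hence a solvent menu is 0-safe for every $\delta\le1$. It would remain so if the relationship ended unexpectedly at any date.

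Finally, a menu has *limited liability* if $w_t\ge0$ always. Negative wages will be called fines.

## 4. No discounting

When $\delta=1$, OP's menus let the expert choose a grace period, during which the decision maker may run a deficit. If fines are allowed, this can be avoided. Fix $\theta\in(0,1)$, and let
$$\varphi(y)=\theta y^+-y^-,$$
where $y^-=\max\{-y,0\}$. Consider the scheme in which the expert chooses when to work, and his net wages through period $T$ add up to $\varphi(x_1+\cdots+x_T)$.

**Proposition 1.** *Let $\delta=1$, $\varepsilon\in(0,1)$ and $\theta=\varepsilon/2$. This scheme is solvent and has loss at most $\varepsilon$. The same is true if both the scheme and the first best are restricted to irreversible contracts.*

All proofs are in the appendix. Here the reason is simple. An infinitely patient expert can wait until he is almost sure of the sign of the long-run surplus, and quit if it is negative. So he insures the decision maker at no cost to himself.

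## 5. Discounting

With discounting, waiting is costly, and the expert's exposure to deficits distorts his choices. Nevertheless, solvency remains compatible with a vanishing loss.

**Proposition 2.** *There is a scheme of reversible contracts, which does not depend on $\delta$, such that:*

*(a) it is solvent, and $v_t\ge-1.1$ in every period;*

*(b) for every $\delta\in(0,1)$, it has loss at most $1000\sqrt{1-\delta}$.*

We have not tried to optimize the constant, and the bound is informative only for $\delta$ very close to 1.

The scheme divides time into consecutive blocks $j=2,3,\ldots$. Block $j$ has $N=n^2$ periods, where $n=2^j\ge4$. All accounts are reset at the start of each block. We describe one block, numbering its periods $1,\ldots,N$. Let
$$g(y)=\begin{cases}0,&y\le0,\\ y^3/3,&0\le y\le1,\\ y-2/3,&y\ge1.\end{cases}$$

*Probation.* The block begins with probation, during which the expert works when he wishes. His *score* is $z_t=(x_1+\cdots+x_t)/n$. Define
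$$\overline z_t=\frac1{10N}\sum_{k=1}^Nz_{\min\{k,t\}},\qquad r_t=\frac1N\sum_{k=1}^t\Big(1-\frac{z_k}{10}\Big),$$
$$\Phi_t=z_t-\tfrac12g(z_t)-g(-\overline z_t),\qquad \Psi_t=7-r_t-g(9-z_t),\tag{5.1}$$
with $\Phi_0=0$. His net wage is $v_t=n(\Phi_t-\Phi_{t-1})$. At the end of period $t\ge1$, he may choose to end probation if $\Psi_t\ge\Phi_t$. It ends automatically if $z_t\ge9$ or $t=N$. Let $\tau$ be its last period.

*Tenure.* In periods $\tau+1,\ldots,N$, the expert manages a reserve, which starts at $y_\tau=n$ and evolves as $y_t=y_{t-1}+x_t$. He may work in period $t$ if and only if $y_{t-1}\ge1$. His net wage is $\theta x_t$, where $\theta=N^{-3}$. If he works in period $\tau+1$, he also receives the bonus $n(\Psi_\tau-\Phi_\tau)$.

Informally, the scheme works as follows. Since $\Phi_t\le z_t$, the expert covers every deficit during probation. Since $\Psi_t\le z_t-4/3$, he reaches tenure only after leaving the decision maker enough to fund the reserve. Under tenure their interests are aligned, and a reserve of $n$ keeps the expected waste down to about $1/n$ per period.

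The term $r_t$ disciplines probation. It charges the expert for time spent at a low score, so that current surplus matters to him even when he is nearly certain of tenure. We show that he wastes surplus only to the extent that the marginal value of his score fluctuates, and that these fluctuations add up to $O(n)$. A block of length $n^2$ therefore loses $O(n)$.

**Remark 1.** Fines cannot be avoided. Suppose that $\delta<1$ and that a menu has limited liability. Suppose also that some plan, at some history, induces an action whose utility is not identically zero. Take the first such period along that history. The state in this period may give negative utility, and all later states may give nonpositive utility, in which case $U<0$. Hence a 0-safe menu with limited liability never gives the decision maker a positive payoff. Reversibility cannot be dropped either: OP show that, when $\overline w>0$ and the problem is nondegenerate, irreversibly $\varepsilon$ first best menus fail to exist for small $\varepsilon$ even as $\delta\to1$.

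If the decision maker accepts some risk, she can dispense with fines. Let $Z_t=h\sum_{k\le t}\delta^{k-1}x_k$. Consider the scheme that pays $v_t=\theta x_t$ and allows the expert to work in period $t$ if and only if $Z_{t-1}-h\delta^{t-1}\ge-\alpha$.

**Proposition 3.** *Let $\delta\in(0,1)$, $\alpha\ge\sqrt h$ and $\theta\in(0,1)$. This scheme is $\alpha$-safe and has loss at most*
$$\sqrt h\,\exp\left(-\frac{[(\alpha-2\sqrt h)^+]^2}{2h}\right)+2\theta .$$
*It has limited liability if $\theta\le\overline w$.*

In particular, an $\varepsilon$ first best menu exists for every $\varepsilon>\sqrt{1-\delta}$, and it can be given limited liability if $\overline w>0$.

For a converse, we must exclude problems in which advice is useless or riskless. The following is a version of OP's Assumption 3.

**Assumption 2.** The outside option $\overline w$ is positive, and utilities do not depend on past states. There is a $\kappa>0$ such that, for each $t$:

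(a) some action $a$ and state $s_t^*$ satisfy $u_t(a,s_t^*)-\overline w\ge\kappa$;

(b) some distribution $p_t^0$ rationalizes the default action, that is, $E^{p_t^0}u_t(a,\cdot)\le0$ for all $a$.

**Proposition 4.** *Suppose that Assumption 2 holds, $\delta\in(0,1)$, $\alpha\ge0$ and $\alpha+4\sqrt h\le\overline w/4$. If an $\alpha$-safe menu has loss at most $\beta$, then*
$$\beta\ge\frac\kappa{30}\sqrt h\,\exp\left(-\frac{64(\alpha+4\sqrt h)^2}{\kappa\overline w^2h}\right).$$

The menu here is arbitrary. It may depend on $\delta$ and use unbounded fines. The intuition is that an expert who foresees the states could collect any large reward, so rewards must be small on every path. An expert whose advantage is only of order $\sqrt h$ then cannot be compensated for covering large deficits. Yet such deficits occur with substantial probability unless he often rests.

Let $\beta^*(\alpha,\delta)$ be the infimum of the losses of $\alpha$-safe menus.

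**Corollary 1.** *Under Assumption 2, there are $c,K>0$, depending only on $\kappa$ and $\overline w$, such that*
$$c\sqrt h\,e^{-K\alpha^2/h}\le\beta^*(\alpha,\delta)\le K\sqrt h\,e^{-\alpha^2/(4h)}$$
*whenever $\delta<1$, $\alpha\ge0$ and $\alpha+4\sqrt h\le\overline w/4$. As $\delta\to1$, the infimum of those $\varepsilon$ for which an $\varepsilon$ first best menu exists is of order exactly $\sqrt{1-\delta}$, whether or not limited liability is required.*

### 5.1. A comparison with the literature on prior-free contracts

The model, and the use of a small share of the surplus to align incentives, are due to OP. Chassang (2013) constructs prior-free contracts with limited liability that approximate the performance of linear contracts. His error terms are of square-root order, and he also treats discounting and the screening of uninformed agents. Collina, Gupta, and Roth (2024) extend this approach to several agents. These papers protect the agent from fines and measure performance against linear contracts. Proposition 2 protects the principal on every path and measures performance against the full surplus.

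Gradwohl and Salant (2011) show, in a related model of buying advice, that a fixed budget suffices for an almost first-best payoff in every period. Our tenure phase uses a reserve in the same spirit. The new step is to induce the expert to supply the reserve himself without worsening the order of the loss.

Trade-offs between risk and regret, including exponential ones like that in Corollary 1, are known for exogenous advice. See Even-Dar, Kearns, Mansour, and Wortman (2008), Kapralov and Panigrahy (2011), and Andoni and Panigrahy (2013). Those models have neither transfers nor a strategic adviser.

Our proofs borrow three devices. Blocks of growing length are the doubling trick of online learning (Cesa-Bianchi and Lugosi (2006)). Lemma 1 accepts gambles according to a wealth-dependent threshold, as do Foster and Hart (2009). Bounding the variation of a martingale by a concave potential is familiar from Aumann and Maschler (1995).

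## 6. Appendix

Expectations are taken under $p$ unless another measure is indicated.

### 6.1. Proof of Proposition 1

The net wage is zero when the expert rests, so the scheme is well defined. The decision maker's cumulative payoff is $(1-\theta)(x_1+\cdots+x_T)^+\ge0$. Since $\varphi$ is continuous, increasing and positively homogeneous, $V=\varphi(Z)$ and $U=(1-\theta)Z^+$.

Take any plan, with surplus $Z$. Let $D_k$ be the event that the conditional probability of $Z>0$, given the first $k$ states, exceeds $1/2$. Modify the plan so that, outside $D_k$, the expert quits for good after period $k$. This preserves irreversibility and yields the surplus $Z1_{D_k}$. By Lévy's zero-one law, $Z1_{D_k}\to Z^+$ almost surely. By bounded convergence, the expert can therefore obtain arbitrarily close to $\theta EZ^+\ge\theta EZ$. So the supremum of his payoffs is at least $\theta U^*(p)$.

Let $\lambda=\theta\varepsilon/2$. Any $\lambda$ incentive compatible plan satisfies $\theta EZ^+\ge EV\ge\theta U^*(p)-\lambda$. Since $U^*(p)\le1$,
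$$EU\ge(1-\theta)(U^*(p)-\varepsilon/2)\ge U^*(p)-\varepsilon.\qquad\blacksquare$$

### 6.2. A lemma on reserves

Suppose that a reserve starts at $y_0=b>0$ and evolves as $y_t=y_{t-1}+x_t$. The *cautious rule* is to work and forecast truthfully if $\mu_ty_{t-1}>1$, and to rest otherwise.

**Lemma 1.** *Under the cautious rule, the expert works only when $y_{t-1}>1$, the reserve remains positive, and $Ei_t\le1/b$ for every $t$.*

*Proof.* The first two claims follow from $\mu_t\le1$ and $x_t\ge-1$. If the expert works and $y=y_{t-1}$, then $(y+x_t)(y-x_t)\ge y^2-1>0$, so
$$E^{p_t}\frac1{y+x_t}\le\frac{y-\mu_t}{y^2-1}\le\frac1y .$$
If he rests, the reserve does not change. Hence $1/y_t$ is a supermartingale. The waste is zero when he works, and it equals $\mu_t\le1/y_{t-1}$ when he rests. Thus $Ei_t\le E[1/y_{t-1}]\le1/b$. $\blacksquare$

Since $p$ is arbitrary, the lemma also applies conditionally on any history at which the rule is started.

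### 6.3. Proof of Proposition 2

The function $g$ is nonnegative and satisfies $g(y)\ge y-2/3$ and $0\le g'\le1$. Moreover, $\sqrt{g'(y)}=\min\{y^+,1\}$ is 1-Lipschitz, so $|g'(y+\eta)-g'(y)|\le2|\eta|\sqrt{g'(y)}+\eta^2$. Integration gives
$$g(y+\eta)\le g(y)+\eta g'(y)+\eta^2\sqrt{g'(y)}+|\eta|^3/3.\tag{6.1}$$

**Lemma 2.** *For any real numbers $z_1,\ldots,z_t\le10$, where $t\le N$, the expressions (5.1) satisfy:*

*(a) $\Phi_t\le z_t$, $\Psi_t\le z_t-4/3$, and $\max\{\Phi_t,\Psi_t\}\le7-r_t\le7$;*

*(b) if $\sigma\le t$ and $z_\sigma\ge9$, then $\Psi_\sigma\ge\max\{\Phi_t,\Psi_t\}$.*

*Proof.* The sequence $r_k$ is nonnegative and nondecreasing. The bounds $\Phi_t\le z_t$ and $\Psi_t\le7-r_t$ follow from $g\ge0$. From $g(y)\ge y-2/3$ we obtain $\Psi_t\le z_t-4/3$ and $\Phi_t\le z_t/2+1+\overline z_t\le6+\overline z_t$. Also,
$$1-\overline z_t=\frac1N\sum_{k=1}^N\Big(1-\frac{z_{\min\{k,t\}}}{10}\Big)\ge r_t .$$
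Hence $\Phi_t\le7-r_t$, which proves (a). In (b), $\Psi_\sigma=7-r_\sigma\ge7-r_t$. $\blacksquare$

During probation $z_t<9+1/n$, so the lemma applies. Together with the rule for ending probation, it shows that $\Psi_\tau\ge\Phi_\tau$ whenever $\tau<N$. The bonus is therefore nonnegative.

**Step 1: Solvency.** During probation, $z_t-z_{t-1}=x_t/n$ and $\overline z_t-\overline z_{t-1}=\omega_tx_t/n$, where
$$\omega_t=\frac{N-t+1}{10N}\le\frac1{10}.$$
Hence $|v_t|\le1.1|x_t|$. In particular, $\Phi_t$ does not change when the expert rests. During tenure, $v_t\ge-\theta$. The bonus is at most $7n+1.1N$, so discounted wages are summable.

The decision maker's cumulative payoff within the block is $n(z_t-\Phi_t)\ge0$ during probation. During tenure $y_t\ge0$, so her cumulative payoff is at least
$$n(z_\tau-\Psi_\tau)+(1-\theta)(y_t-n)\ge\tfrac43n-n>0.$$
This proves part (a).

We now fix $\delta$, $p$, a block and a plan. In Steps 2–5 we assume that no change of behavior within this block raises $\sum_{t=1}^N\delta^{t-1}Ev_t$ by more than $N^{-3}$. We will show that
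$$\sum_{t=1}^N\delta^{t-1}E[i_t+v_t]\le120n.\tag{6.2}$$

**Step 2: Tenure and wages.** Consider the alternative that follows the plan through period $\tau+1$ and then uses the cautious rule. It is permitted, and its initial reserve is $y_{\tau+1}\ge n-1$. From period $\tau+2$ on, net wages are $\theta x_t$, with $\theta=N^{-3}$. By Lemma 1 and near-optimality, the plan's expected discounted waste in these periods is at most $N/(n-1)+1$. The waste in period $\tau+1$ is at most 2. Therefore
$$\sum_{t=1}^N\delta^{t-1}E[i_t1_{\{t>\tau\}}]\le\frac N{n-1}+3\le3n.\tag{6.3}$$

Next, introduce an auxiliary horizon $T\in\{1,\ldots,N\}$, independent of the states, with $\Pr(T\ge t)=\delta^{t-1}$. Expected discounted sums over the block equal expected undiscounted sums through period $T$. Set
$$\nu=\min\{\tau,T\},\qquad \Pi=\begin{cases}\Phi_\nu,&T\le\tau,\\ \Psi_\nu,&T>\tau.\end{cases}$$
Under any behavior, $\sum_{t\le T}v_t\le n\Pi+\theta N$. If the expert works in the first period of tenure, which he is always allowed to do, then also $\sum_{t\le T}v_t\ge n\Pi-\theta N$.

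This has two consequences. First, Lemma 2(a) gives
$$\sum_{t=1}^N\delta^{t-1}Ev_t\le7n+\theta N\le8n.\tag{6.4}$$
Second, no change of behavior during probation raises $nE\Pi$ by more than $N^{-3}+2\theta N\le3N^{-2}$.

**Step 3: The marginal value of the score.** For $t\le\nu$, let $\Pi_t(\eta)$ be the value of the formula that defines $\Pi$ when $\eta$ is added to each of $z_t,\ldots,z_\nu$. Here $\nu$, and the choice between $\Phi$ and $\Psi$, are held fixed. The derivative of $\Pi_t$ at $\eta=0$ is
$$m_t=\begin{cases}1-\tfrac12g'(z_\nu)+\omega_tg'(-\overline z_\nu),&T\le\tau,\\[4pt] \dfrac{\nu-t+1}{10N}+g'(9-z_\nu),&T>\tau.\end{cases}$$
Put $m_t=0$ for $t>\nu$. On every path, $m_t$ is nonincreasing in $t$, and
$$\frac{\nu-t+1}{10N}\le m_t\le1.1\qquad\text{for }t\le\nu.\tag{6.5}$$

We claim that, for $t\le\nu$ and $|\eta|\le2/n$,
$$\Pi_t(\eta)\ge\Pi+\eta m_t-\frac{13\sqrt{m_t}}N.\tag{6.6}$$
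If $T>\tau$, then (6.1) bounds the remainder by $\eta^2(\sqrt{m_t}+|\eta|/3)$. By (6.5), $1/n\le\sqrt{10m_t}$. So the remainder is at most
$$\frac4N\Big(1+\frac{2\sqrt{10}}3\Big)\sqrt{m_t}\le\frac{13\sqrt{m_t}}N.$$
If $T\le\tau$, then (6.1) and $|\eta|\le1/2$ bound the remainder by $(\frac12+\frac1{100})(1+\frac16)\eta^2\le0.6\eta^2$. In this case $m_t\ge1/2$, so the remainder is at most $\eta^2\sqrt{m_t}\le4\sqrt{m_t}/N$. This proves (6.6).

**Step 4: One-period deviations.** Let $x_t^*$ be the surplus from the efficient choice, and let $\xi_t=x_t^*-x_t$. Then $|\xi_t|\le2$ and $E^{p_t}\xi_t=i_t$.

Fix $t$ and an event $D\subseteq\{\tau\ge t\}$ that is determined by the states before period $t$. Outside $D$, the deviating expert follows the plan. On $D$, he behaves as follows.

- In period $t$, he makes the efficient choice.
- In periods $t+1,\ldots,\tau$, as long as he is on probation, he works and forecasts as the original plan would after the same states. He does not choose to end probation before $\tau$.
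- If he is still on probation at the end of period $\tau$, he ends it if he may. Otherwise he rests, on probation, until the block is over.

Primes denote variables under the deviation. Let $\eta=\xi_t/n$. Until his probation or the original one ends, his scores from period $t$ on are $z_k+\eta$. All the numbers $z_k+\eta$ with $t\le k\le\tau$ are below $9+3/n<10$.

We claim that $\Pi'\ge\Pi_t(\eta)$ on $D\cap\{T\ge t\}$. There are three cases.

1. His score first reaches 9 in a period $\sigma<\nu$. Then $\tau'=\sigma<T$ and $\Pi'=\Psi'_\sigma$. Lemma 2(b), applied to the shifted sequence of scores through period $\nu$, gives the claim.
2. It does not reach 9 before $\nu$, and $T\le\tau$. Then $\tau'\ge T$, and $\Pi'=\Phi'_T=\Pi_t(\eta)$.
3. It does not reach 9 before $\nu$, and $T>\tau$. If $\Psi'_\tau\ge\Phi'_\tau$, he obtains tenure, and $\Pi'=\Psi'_\tau=\Pi_t(\eta)$. Otherwise $z'_\tau<9$ by Lemma 2(b), and he rests on probation. Then $\Pi'=\Phi'_\tau>\Psi'_\tau=\Pi_t(\eta)$.

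Outside $D\cap\{T\ge t\}$ we have $\Pi'=\Pi$. By Step 2 and (6.6),
$$E\Big[\Big(\xi_tm_t-\frac{13\sqrt{m_t}}n\Big)1_{D\cap\{T\ge t\}}\Big]\le\frac3{N^2}.\tag{6.7}$$

Let $\mathcal F_t$ be generated by $\min\{T,t+1\}$ and by all states through period $t$ of the block, including those of earlier blocks. Then $\{\nu\ge t\}\in\mathcal F_{t-1}$. Since $T$ is independent of the states, $E[\xi_t\mid\mathcal F_{t-1}]=i_t$. Define
$$G_t=E\Big[\xi_tm_t-\frac{13\sqrt{m_t}}n\;\Big|\;\mathcal F_{t-1}\Big].$$
This variable vanishes outside $\{\nu\ge t\}$. So, up to a null set, $\{G_t>0\}$ has the form $D\cap\{T\ge t\}$ for an event $D$ as above. By (6.7),
$$EG_t^+\le3N^{-2}.\tag{6.8}$$

**Step 5: Waste during probation.** Define
$$M_t=E[m_t\mid\mathcal F_{t-1}],\qquad \widehat M_t=E[m_t\mid\mathcal F_t],\qquad H_t=\sqrt{M_t}-E\Big[\sqrt{\widehat M_t}\;\Big|\;\mathcal F_{t-1}\Big].$$
Jensen's inequality gives $H_t\ge0$. Since $m_t\ge m_{t+1}$, we have $\widehat M_t\ge M_{t+1}$. The sum of the $EH_t$ therefore telescopes:
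$$\sum_{t=1}^NEH_t\le E\sqrt{M_1}\le\sqrt{1.1}.\tag{6.9}$$

Conditionally on $\mathcal F_{t-1}$, the mean of $(\sqrt{\widehat M_t}-\sqrt{M_t})^2$ is $2\sqrt{M_t}H_t$, and the mean of $(\sqrt{\widehat M_t}+\sqrt{M_t})^2$ is at most $4M_t$. By the Cauchy–Schwarz inequality,
$$E\big[|\widehat M_t-M_t|\;\big|\;\mathcal F_{t-1}\big]\le2\sqrt2\,M_t^{3/4}H_t^{1/2}.$$
Because $\xi_t$ is $\mathcal F_t$-measurable and $|\xi_t|\le2$,
$$\begin{aligned}i_tM_t&=E[\xi_tm_t\mid\mathcal F_{t-1}]+E[\xi_t(M_t-\widehat M_t)\mid\mathcal F_{t-1}]\\&\le G_t+\frac{13\sqrt{M_t}}n+4\sqrt2\,M_t^{3/4}H_t^{1/2}.\end{aligned}$$
On $\{\nu\ge t\}$ we have $M_t\ge1/(10N)$. Divide by $M_t$, and use $4\sqrt2\,M_t^{-1/4}H_t^{1/2}\le4nH_t+2/(n\sqrt{M_t})$. We obtain
$$i_t\le10NG_t^++4nH_t+\frac{15}{n\sqrt{M_t}}\qquad\text{on }\{\nu\ge t\}.\tag{6.10}$$

By the conditional Jensen inequality and (6.5),
$$E\sum_{t\le\nu}M_t^{-1/2}\le E\sum_{t\le\nu}m_t^{-1/2}\le\sqrt{10N}\sum_{k=1}^Nk^{-1/2}\le2\sqrt{10}\,N.$$
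Sum (6.10) over $t\le\nu$, and apply (6.8) and (6.9). Since $n\ge4$,
$$\sum_{t=1}^N\delta^{t-1}E[i_t1_{\{t\le\tau\}}]=E\sum_{t\le\nu}i_t\le30+\big(4\sqrt{1.1}+30\sqrt{10}\big)n\le108n.$$
Together with (6.3) and (6.4), this proves (6.2).

**Step 6: Adding up the blocks.** Block $j$ is preceded by $t_j=(4^j-16)/3$ periods. Choose $j^*\ge2$ such that $\delta^{t_{j^*+1}}\le\sqrt h$, and let
$$\lambda=\min_{2\le j\le j^*}h\,\delta^{t_j}4^{-3j}.$$
This number does not depend on $p$.

The expert can change his behavior in one block while keeping his behavior in all other blocks the same function of the states. Doing so does not affect his wages in the other blocks. Hence every $\lambda$ incentive compatible plan satisfies the hypothesis of Steps 2–5 in each block $j\le j^*$.

In each later block, the decision maker's discounted payoff is nonnegative by Step 1, and $\mu_t\le1$. So these blocks contribute at most $\sqrt h$ to (3.1). Thus
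$$U^*(p)-EU\le120h\sum_{j\ge2}2^j\delta^{t_j}+\sqrt h .$$

Let $R\ge1$ be a geometric random variable with $\Pr(R>t)=\delta^t$, so that $ER=1/h$. If $t_j<R$, then $4^j\le3R+13\le16R$. Therefore
$$\sum_{j\ge2}2^j\delta^{t_j}=E\sum_{j:\,t_j<R}2^j\le8E\sqrt R\le\frac8{\sqrt h}.$$
The loss is at most $961\sqrt h$. $\blacksquare$

### 6.4. Proof of Proposition 3

The scheme keeps $Z_t\ge-\alpha$ for all $t$, so $U=(1-\theta)Z\ge-\alpha$. Wages equal $\overline w+\theta x_t$, which is nonnegative if $\theta\le\overline w$.

Consider the following plan. Make efficient choices until the first date $\sigma\ge0$ at which $Z_\sigma\le2\sqrt h-\alpha$. Then use the cautious rule with a reserve $b=1/\sqrt h$.

We check that this plan is permitted. Up to $\sigma$, this follows from $h\le\sqrt h$. Moreover, $Z_\sigma\ge\sqrt h-\alpha$. This holds for $\sigma=0$ because $\alpha\ge\sqrt h$, and for $\sigma>0$ because $Z_t$ falls by at most $h$ in one period. Suppose that the cautious rule calls for work in period $t>\sigma$. By Lemma 1, all partial sums of the sequence $x_{\sigma+1},\ldots,x_{t-1},-1$ exceed $-b$. Summation by parts gives
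$$Z_{t-1}-h\delta^{t-1}\ge Z_\sigma-h\delta^\sigma b\ge-\alpha,$$
as required.

By Lemma 1, this plan has $U^*(p)-EZ\le\sqrt h\,\Pr(\sigma<\infty)$. To bound the probability, we use the maximal form of Hoeffding's (1963) inequality. If a martingale starts at zero, and its increments lie conditionally in intervals of lengths $2c_t$, then it ever falls to $-d\le0$ with probability at most $\exp(-d^2/(2\sum_tc_t^2))$.

Under efficient choices, $Z_t$ is the sum of a nondecreasing process starting at zero and such a martingale. Here $c_t=h\delta^{t-1}$, so $\sum_tc_t^2\le h$. Hence
$$\Pr(\sigma<\infty)\le\exp\Big(-\frac{[(\alpha-2\sqrt h)^+]^2}{2h}\Big).$$

Finally, take $\lambda=\theta^2$. Since $V=\theta Z$, a $\lambda$ incentive compatible plan has an expected surplus at most $\theta$ below that of the plan above. It also has $EV\le\theta$. The bound follows. $\blacksquare$

### 6.5. Proof of Proposition 4

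Safety gives $V\le Z+\alpha\le1+\alpha$, so $\lambda$ incentive compatible plans exist for every $\lambda>0$. The loss guarantee holds for all sufficiently small $\lambda$, and we consider only such $\lambda$.

**Step 1: Rewards are small on every path.** Fix a sequence of states $s$, and consider the informed expert who is certain of $s$. His $\lambda$ incentive compatible plan has a surplus of at most $U^*$ and leaves the decision maker at least $U^*-\beta$. So it gives him at most $\beta$. Hence no plan has $V(s)>\beta+\lambda$.

Letting $\lambda\to0$, we find that $V\le\beta$ for all plans and all paths. The default contract shows that $\beta\ge0$. Combining this with safety,
$$V\le\beta-(Z+\alpha)^-.\tag{6.11}$$

**Step 2: An expert with a small advantage.** Let $\mu=\kappa\sqrt h/2$, and note that $\kappa\le1$. Consider the distributions $q$ that put weight $\pi$ on $p_t^0$ and weight $1-\pi$ on the state $s_t^*$. The quantity $\max_aE^qu_t(a,\cdot)-\overline w$ is continuous in $\pi$. It is at least $\kappa$ at $\pi=0$ and is negative at $\pi=1$. Choose $q_t$ at which it equals $\mu$. Since $\kappa/2\ge\mu\ge(1-\pi)\kappa-\pi\ge\kappa-2\pi$, we have $\pi\ge\kappa/4$. Thus $dp_t^0/dq_t\le4/\kappa$.

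Let $P$ be the product of the $q_t$, so that $U^*(P)=\mu$. Fix a $\lambda$ incentive compatible plan for $P$, and let
$$I=h\sum_{t\ge1}\delta^{t-1}(1-e_t)$$
be the discounted share of periods in which the expert rests.

The default contract is available, so $E^PV\ge-\lambda$. By (6.11), $E^P(Z+\alpha)^-\le\beta+\lambda$. Also,
$$\mu(1-E^PI)\ge E^PZ=E^PU+E^PV\ge\mu-\beta-\lambda.$$
Adding these bounds gives
$$E^P[\mu I+(Z+\alpha)^-]\le2(\beta+\lambda).\tag{6.12}$$

**Step 3: A change of measure.** Let $\rho=4(\alpha+4\sqrt h)/\overline w\le1$ and $\rho_t=\rho\delta^{t-1}$. Let $Q$ be the product of the distributions $q'_t=(1-\rho_t)q_t+\rho_tp_t^0$. Then
$$E^{q_t}\Big(\frac{dq'_t}{dq_t}\Big)^2=1+\rho_t^2\Big[E^{q_t}\Big(\frac{dp_t^0}{dq_t}\Big)^2-1\Big]\le1+\frac{4\rho_t^2}\kappa,$$
and $\sum_t\rho_t^2\le\rho^2/h$. The likelihood ratios therefore form an $L^2$-bounded martingale under $P$. So $Q$ has a density with respect to $P$, whose second moment is at most $\exp(4\rho^2/(\kappa h))$. By the Cauchy–Schwarz inequality, every event $F$ satisfies
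$$P(F)\ge Q(F)^2\exp\Big(-\frac{4\rho^2}{\kappa h}\Big).\tag{6.13}$$

Whatever the forecast, $E^{q'_t}x_t\le\mu-e_t\rho_t\overline w$. Define
$$Y=h\sum_{t\ge1}\delta^{t-1}(x_t-E^{q'_t}x_t).$$
Since $h\sum_t\delta^{2(t-1)}e_t\ge\frac1{1+\delta}-I\ge\frac12-I$, we have
$$Z\le\mu-\rho\overline w\big(\tfrac12-I\big)+Y.$$
Under $Q$, the variable $Y$ has mean zero and variance at most $h$. By Chebyshev's inequality, the event $F=\{Y\le2\sqrt h\}$ has $Q(F)\ge3/4$.

On $F$, either $I\ge1/4$, or
$$Z\le\mu-(\alpha+4\sqrt h)+2\sqrt h\le-\alpha-\sqrt h.$$
In both cases, $\mu I+(Z+\alpha)^-\ge\mu/4$. By (6.12) and (6.13),
$$2(\beta+\lambda)\ge\frac\mu4\cdot\frac9{16}\exp\Big(-\frac{4\rho^2}{\kappa h}\Big).$$
Let $\lambda\to0$, substitute for $\mu$ and $\rho$, and use $9/256>1/30$. $\blacksquare$

### 6.6. Proof of Corollary 1

The lower bound follows from Proposition 4 and $(\alpha+4\sqrt h)^2\le2\alpha^2+32h$. For $\alpha<\sqrt h$, the upper bound follows from Proposition 2. For $\alpha\ge\sqrt h$, it follows from Proposition 3 with $\theta\to0$, because $[(\alpha-2\sqrt h)^+]^2\ge\alpha^2/2-4h$.

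For every $\varepsilon>\sqrt h$, Proposition 3 with $\alpha=\sqrt h$ and small $\theta$ gives an $\varepsilon$ first best menu with limited liability. Conversely, an $\varepsilon$ first best menu with $\varepsilon\le\sqrt h$ is $\sqrt h$-safe. Once $5\sqrt h\le\overline w/4$, the lower bound gives $\varepsilon\ge ce^{-K}\sqrt h$. $\blacksquare$
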